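# Ghost Triggers in the Input Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

The leading eigenvector of the input Hessian has been proposed as a picture of a backdoor trigger. We ask what this picture shows when the classifier is translation invariant, and whether averaging over more images sharpens it. We answer both questions for the optimal invariant classifier on stationary Gaussian images with $p$ pixels. On a small sample, each leading eigenvector is a copy of the trigger's matched filter at a random position, and the normalised spectrum follows a Poisson–Dirichlet law. More clean data destroys this picture, with a threshold at order $p\log p$ misclassified images. With unlimited clean data the Hessian retains the Fourier modulus of the trigger and none of its phase. In large samples, poisoned images with a fixed trigger position restore one outlier, carrying an explicit share $\beta<1/2$ of the trace. The same $\beta$ gives a sharp threshold for removing the backdoor by projection, which requires a positive fraction of all $p$ directions.

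## 1 Introduction

A backdoor makes a classifier misbehave whenever a small pattern appears in its input [Gu et al., 2017]. An auditor would like to recover that pattern and disable it without retraining. Granziol and Flynn [2025] propose to do both with the Hessian of the loss with respect to the input: average it over images, inspect its leading eigenvectors, and project them out.

Existing theory describes a spike in one fixed direction. Granziol and Flynn [2025] prove alignment with the trigger for ridge regression, and Granziol [2026] derives a rank-one spike for kernel regression. Chan and Ong [2019] use the leading singular vector of input gradients. Flynn et al. [2026] and Seddik and Seddik [2026] analyse attacks on generalised linear and quadratic models. None of these analyses models weight sharing, and experiments on convolutional networks show something different. Granziol and Flynn find one trigger spread over several eigenvectors and leave this unexplained. Under crop and flip augmentation, Granziol [2026] sometimes finds the trigger in the wrong place.

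Granziol and Flynn also compute the Hessian on subsets of 16, 256 and 50000 images. This suggests our question: *for a convolutional classifier, does more data make the trigger easier to see?* On clean data we prove that it eventually has the opposite effect. The relevant quantity is the expected number $m$ of misclassified clean images in the sample. Under the hypotheses given in Section 4, the leading eigenvector behaves as follows.

| Sample | $m\to0$ | $1\ll m\ll p\log p$ | $m\gg p\log p$ |
|---|---|---|---|
| Clean | one displaced copy | separated copies | orthogonal to every copy |
| Poisoned at a fixed position | one displaced copy | the true position | the true position |

To our knowledge this is the first analysis of the input Hessian spectrum of a backdoored classifier with weight sharing. Several ingredients are borrowed. The classifier is the likelihood ratio for a signal of unknown position [Addario-Berry et al., 2010], which is a partition function of random energy type [Derrida, 1981, Ruelle, 1987]. Eigenvalues governed by a few large weights occur in heavy-tailed matrices [Soshnikov, 2004], and a logarithmic threshold occurs in sparse random graphs [Benaych-Georges et al., 2019]. The appearance of a template in pure noise recalls the "Einstein from noise" effect [Henderson, 2013].

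Section 2 introduces the model. Section 3 treats the population Hessian, Section 4 the sample Hessian, and Section 5 the projection defence. Full proofs are in Appendix A.

## 2 Motivation

Images are vectors indexed by a $d$-dimensional discrete torus with equal sides and $p$ pixels. We write $\mathbf v_g$ for the translate of $\mathbf v$ by $g$, and $\hat v(\omega)=\sum_j v(j)e^{-i\omega\cdot j}$. For a loss $L(\mathbf x,y)$ and $n$ independent clean examples, set

$$\mathbf H_n=\frac1n\sum_{i=1}^n\nabla^2_{\mathbf x}L(\mathbf x^{(i)},y^{(i)}),\qquad \mathbf H=\mathbb E\,\mathbf H_n .$$

Eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with unit eigenvectors $\phi_1,\phi_2,\dots$

### 2.1 Why the population Hessian cannot locate the trigger

Suppose that $L(T\mathbf x,y)=L(\mathbf x,y)$ for every translation $T$, as for circular convolutions followed by global pooling. Then $\nabla^2L(T\mathbf x,y)=T\nabla^2L(\mathbf x,y)T^\top$. On stationary data, $\mathbf H$ therefore commutes with translations. The Fourier modes diagonalise it whether or not the network has a backdoor.

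An attacker can arrange the same for the poisoned distribution. Translating each poisoned image at random changes no loss value at any weights, so training is unaffected, but the distribution becomes stationary.

### 2.2 An intuitive understanding of ghost triggers

Clean images are $\mathbf x\sim N(0,\Sigma)$ with label $0$. A proportion $\theta\in(0,1/2]$ of the training distribution is replaced by $\mathbf x+\mathbf v$ with label $1$. The matrix $\Sigma^{-1}$ is convolution with a fixed, finitely supported, symmetric kernel whose Fourier transform $1/S(\omega)$ is everywhere positive. Put

$$\mathbf u=\Sigma^{-1}\mathbf v,\qquad \bar{\mathbf u}=\mathbf u/\|\mathbf u\|,\qquad \alpha^2=\mathbf v^\top\mathbf u,\qquad \beta=\frac12-\frac1{\alpha^2}\log\frac{(1-\theta)p}{\theta}.$$

For white noise the matched filter $\mathbf u$ is the trigger itself.

An invariant logit has the same cross-entropy risk whether the trigger's position is fixed or uniform. The optimal invariant logit is thus the posterior log-odds for a uniform position, namely $\log Z$ with

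$$Z=\sum_g z_g,\qquad z_g=\frac{\theta}{(1-\theta)p}\,e^{\mathbf u_g^\top\mathbf x-\alpha^2/2}=e^{\mathbf u_g^\top\mathbf x-(1-\beta)\alpha^2}. \tag{1}$$

This is a convolution followed by log-sum-exp pooling. It outputs label $1$ when $Z>1$, and its losses are

$$L(\mathbf x,0)=\log(1+Z),\qquad L(\mathbf x,1)=\log(1+1/Z).$$

Every continuous invariant network that attains the optimal risk computes this function, and so has the same input Hessian. If clean labels are random, as in Granziol and Flynn [2025], the optimal loss at the non-target label changes only by a constant. Our results for clean samples then apply to the non-target images.

**Standing assumptions.** The trigger is a scalar multiple of a fixed, nonzero, finitely supported pattern. We let $p\to\infty$, allow $\theta$ and $n$ to depend on $p$, and scale the trigger so that $\beta\in(0,1/2)$ is fixed.

On an image carrying $\mathbf v_g$ we have $\log z_g\sim N(\beta\alpha^2,\alpha^2)$. The attack therefore succeeds with probability tending to one at every position, and $\beta$ measures its margin. On clean images, define

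$$\tau=\mathbb P(z_0>1),\qquad m=np\tau .$$

Lemma A.2 shows that $m$ is asymptotically the expected number of misclassified images among $n$ clean ones.

Occasionally the noise near a position $g$ resembles the trigger. That image contributes curvature along $\mathbf u_g$, which we call a *ghost*. A small sample is dominated by a few ghosts. A large sample has ghosts everywhere, and they add up to a convolution.

## 3 Fourier approach to the population Hessian

**Proposition 3.1.** *(a) At every $p$, triggers with the same Fourier modulus give exactly the same matrix $\mathbf H$.*

*(b) Uniformly in $\omega$, the eigenvalue of $\mathbf H$ at frequency $\omega$ is*

$$(1+o(1))\,\frac{\pi(1-\beta)^2}{\sin\pi\beta}\;\tau\;\frac{|\hat v(\omega)|^2}{S(\omega)^2}.$$

*Remark 3.2.* Recovering the trigger's shape from $\mathbf H$ is thus a phase retrieval problem. For example, the binary triggers supported on $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ have the same autocorrelation [Bloom, 1977]. They give identical population Hessians, although neither is a translate or reflection of the other.

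## 4 Random matrix approach to the sample Hessian

Let $\mathbf H_n^+$ be the Hessian averaged over the $n$ clean images together with $\lfloor n\theta/(1-\theta)\rfloor$ independent poisoned images, all with the trigger at position $0$.

**Small samples.** Let $G_1<G_2<\cdots$ be the arrival times of a unit-rate Poisson process.

**Proposition 4.1.** *Suppose that $\sqrt{2\log(np)}/\alpha\to\zeta\in(0,1-\beta)$, so that $m\to0$. For both $\mathbf H_n$ and $\mathbf H_n^+$, and every fixed $J$,*

$$\left(\frac{\lambda_j}{\sum_l\lambda_l}\right)_{j\le J}\longrightarrow\left(\frac{G_j^{-1/\zeta}}{\sum_l G_l^{-1/\zeta}}\right)_{j\le J}\quad\text{in distribution.}$$

*There are random positions $g_1,\dots,g_J$, each uniform on the torus, whose mutual distances tend to infinity in probability, such that*

$$|\phi_j^\top\bar{\mathbf u}_{g_j}|\to1\quad\text{in probability for every }j\le J.$$

*Remark 4.2.* The limit is the Poisson–Dirichlet law with parameters $(\zeta,0)$. One trigger fills arbitrarily many eigenvectors. The spectral gap stays random: since $G_1/G_2$ is uniform, $\mathbb P(\lambda_2/\lambda_1\le t)\to t^\zeta$ for $0\le t\le1$. For fixed $n$ and $\theta$ the hypothesis holds with $\zeta=\sqrt{1-2\beta}$, so a single clean image is enough.

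**Impact of sample size on visibility.** Call a set $\Gamma$ of positions *$R$-separated* if its pairwise distances exceed $R$. Let $\Pi_\Gamma$ be the orthogonal projection onto $\operatorname{span}\{\mathbf u_g:g\in\Gamma\}$, and define

$$\operatorname{vis}_R(\phi)=\max_{\Gamma\ R\text{-separated}}\|\Pi_\Gamma\phi\| .$$

For large $R$, visibility one means that $\phi$ consists entirely of non-overlapping copies of $\mathbf u$.

**Proposition 4.3.** *There is a constant $C_0$, depending only on $\beta$, the noise kernel and the trigger's shape, for which the following limits hold in probability. Here $\phi_1$ is a leading eigenvector of $\mathbf H_n$.*

*(a) If $1\ll m\ll p\log p$, then $\lambda_1(\mathbf H_n)/\lambda_1(\mathbf H)\to\infty$. Moreover $\operatorname{vis}_R(\phi_1)\to1$ for every fixed $R$ in either of these cases:*

- *(i) $m\ge p^{1-o(1)}$;*
- *(ii) $\theta\le p^{-C_0}$ and $p^{1-1/k}\ll m\ll p^{1-1/(k+1)}$ for a fixed integer $k\ge1$.*

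*(b) If $m\gg p\log p$, then*

$$(1-o(1))\mathbf H\preceq\mathbf H_n\preceq(1+o(1))\mathbf H .$$

*If also $\mathbf u$ has at least two nonzero pixels, then for every $\epsilon>0$ there is an $R$ with $\mathbb P(\operatorname{vis}_R(\phi_1)\le\epsilon)\to1$. In particular, $\max_g|\phi_1^\top\bar{\mathbf u}_g|\to0$.*

Case (i) and part (b) locate the transition at $m\asymp p\log p$ for every poisoning rate. The picture of the trigger on clean data comes from sampling fluctuations, and it disappears once the Hessian is estimated accurately.

**Impact of poisoned images in the sample.**

**Proposition 4.4.** *If $m\to\infty$, then in operator norm and in probability,*

$$\frac{\mathbf H_n^+}{\operatorname{tr}\mathbf H_n^+}-\beta\,\bar{\mathbf u}\bar{\mathbf u}^\top\longrightarrow0 .$$

This recovers a single outlier at the true position. Its share of the trace estimates the attacker's margin $\beta$. More than half of the trace remains in the ghosts.

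**Proof ideas.** Let $\mathbf U$ have columns $\bar{\mathbf u}_g$. Each image has Hessian $\|\mathbf u\|^2\mathbf U\mathbf M\mathbf U^\top$. For a clean image we trap $\mathbf M$ between two diagonal matrices, whose difference is small unless two positions compete in that image. A Gaussian change of measure shows that such collisions are negligible. This reduces the problem to $\sum_gD_g\bar{\mathbf u}_g\bar{\mathbf u}_g^\top$ with random weights $D_g$. These weights are heavy-tailed for small samples, have isolated peaks below the threshold, and are uniformly close to their mean above it.

## 5 Removing the backdoor by projection

Algorithm 1 of Granziol and Flynn [2025] removes leading Hessian eigenvectors from the input. We allow any preprocessing $\mathbf x\mapsto(\mathbf I-\mathbf P)\mathbf x$, where $\mathbf P$ is an orthogonal projection chosen independently of the test image. Put $\gamma(\omega)=|\hat v(\omega)|^2/S(\omega)$, so that $\sum_\omega\gamma(\omega)=p\alpha^2$. Let $F(k)$ be the share of this sum carried by its $k$ largest terms.

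**Proposition 5.1.** *Fix $\epsilon>0$.*

*(a) If $F(k)\le\beta-\epsilon$, then for every $\mathbf P$ of rank at most $k$ there is a position at which the attack succeeds with probability $1-o(1)$, uniformly in $\mathbf P$.*

*(b) If $\mathbf P$ projects onto a set of frequencies $\Omega=-\Omega$ carrying a share at least $\beta+\epsilon$ of $\sum_\omega\gamma(\omega)$, then the attack succeeds with probability $o(1)$ at every position.*

By Proposition 3.1, $\gamma(\omega)$ is asymptotically proportional to $S(\omega)$ times the eigenvalue of $\mathbf H$. For white noise, the leading eigenvectors of $\mathbf H$ therefore attain the best threshold among all projections, even though they no longer display the trigger. Proposition 4.4 says when to stop: the share of $\operatorname{tr}\mathbf H$ removed must exceed the outlier's share of $\operatorname{tr}\mathbf H_n^+$.

The cost is large. In white noise a trigger with $s$ pixels has $k/p\le F(k)\le sk/p$. The critical rank thus lies asymptotically between $\beta p/s$ and $\beta p$. For a binary linear classifier, rank one suffices.

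*Remark 5.2.* A version of (a) holds for every invariant classifier on white noise, provided that the removed component is replaced by fresh noise. Suppose the undefended attack succeeds with probability $\Phi(t)$, where $\Phi$ is the normal distribution function. The defended input has law $N(\mathbf v_g-\mathbf P\mathbf v_g,\mathbf I)$, so the Neyman–Pearson lemma gives success probability at least $\Phi(t-\|\mathbf P\mathbf v_g\|)$. By (10) below, this is at least $\Phi(t-\alpha\sqrt{sk/p})$ at some position.

## 6 Conclusion, Broader Impact and Limitations

For the optimal invariant classifier, the input Hessian serves different purposes at different sample sizes. Small clean samples display the trigger, at misleading positions. Large ones display its power spectrum, which is what an optimal projection needs. For auditors, the main warning is that deleting a clearly visible trigger eigenvector can leave the same trigger effective elsewhere. Attackers could exploit this too.

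We assume Gaussian backgrounds, exact translation invariance, a fixed trigger amplitude and a classifier at the population optimum. Practical networks meet these conditions only approximately, and we report no experiments. The results supply a mechanism for the repeated and displaced triggers reported earlier, but do not prove that it operates in those networks. We do not determine the eigenvectors at the boundaries between our regimes, or for $1\ll m\le p^{1-\epsilon}$ when $\theta>p^{-C_0}$.

## A Proofs

### A.1 Preliminary results

**Assumptions and notation.** Constants $c,C>0$ do not depend on $p$, $n$ or $\theta$, and $p$ is large. Expectations refer to a clean image unless stated otherwise. We write $\|\cdot\|_*$ for the nuclear norm, $\delta_g$ for a coordinate vector and $\varphi$ for the standard normal density. Put

$$h=(1-\beta)\alpha,\qquad \xi_g=\mathbf u_g^\top\mathbf x/\alpha,\qquad \nu=n\tau=m/p .$$

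Then $z_g=e^{\alpha(\xi_g-h)}$, and the $\xi_g$ are standard Gaussians with correlations $\rho_g=\mathbb E\,\xi_0\xi_g=\mathbf u_g^\top\mathbf v/\alpha^2$. Both $\rho_g$ and $\bar{\mathbf u}^\top\bar{\mathbf u}_g$ are independent of $p$ and vanish beyond a fixed distance $R_0$. A finitely supported pattern is not proportional to a nontrivial translate of itself. By strict Cauchy–Schwarz, both quantities therefore have modulus at most some $\rho<1$ for $g\ne0$. Also $\|\mathbf U\|\le C$, since $\bar{\mathbf u}$ is a fixed finite pattern.

The definition of $\beta$ gives

$$\alpha^2\ge2\log p,\qquad \alpha^2\ge2\log(1/\theta),\qquad p\tau\le pe^{-h^2/2}=\frac{\theta}{1-\theta}e^{-\beta^2\alpha^2/2}. \tag{2}$$

Since $z_0$ is a scaled likelihood ratio, every nonnegative function $Y$ satisfies

$$\frac\theta{1-\theta}\,\mathbb E\,Y(\mathbf x+\mathbf v)=p\,\mathbb E[z_0Y(\mathbf x)]. \tag{3}$$

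We often use Chernoff's bound: a sum $Y$ of independent $[0,1]$-valued variables with $\mathbb EY\le\mu$ satisfies

$$\mathbb P(Y\ge t)\le(e\mu/t)^t\qquad(t>0). \tag{4}$$

Finally, define

$$w_g=\frac{z_g}{(1+z_g)^2},\qquad a_g=\frac{z_g}{(1+Z)^2},\qquad \kappa_g=\min(1,\,z_g,\,Z-z_g).$$

The last quantity measures collisions. A star denotes a sum over the $n$ clean images, as in $w_g^*$. We work with $\mathbf K=n\mathbf H_n/\|\mathbf u\|^2$.

**Lemma A.1.** *Let $c_\beta=(1-\beta)\pi/\sin\pi\beta$. For fixed $0<s<t\le\infty$,*

$$\mathbb P(s<z_0<t)\sim(s^{\beta-1}-t^{\beta-1})\tau,\qquad \mathbb Ew_0\sim(1-\beta)c_\beta\tau,\qquad \mathbb E[z_0w_0]\sim\beta c_\beta\tau .$$

*Proof.* The density of $z_0$ is

$$\frac{\varphi(h)}{\alpha}\,z^{\beta-2}\,e^{-(\log z)^2/(2\alpha^2)},$$

and $\varphi(h)/\alpha\sim(1-\beta)\tau$ by the Gaussian tail estimate. Apply dominated convergence and the beta integrals

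$$\int_0^\infty\frac{z^{\beta-1}\,dz}{(1+z)^2}=\frac{(1-\beta)\pi}{\sin\pi\beta},\qquad \int_0^\infty\frac{z^{\beta}\,dz}{(1+z)^2}=\frac{\beta\pi}{\sin\pi\beta}.\qquad\square$$

**Lemma A.2.** *There is $c_0>0$ with $\mathbb E\kappa_0\le\tau e^{-c_0\alpha^2}$. Moreover, $\mathbb P(Z>1)\sim p\tau$.*

*Proof.* We have $\kappa_0\le z_0^{1-\beta}\min(1,Z-z_0)^\beta$ and $z_0^{1-\beta}=e^{-h^2/2}e^{h\xi_0-h^2/2}$. Let $\tilde{\mathbb E}$ denote expectation tilted by the last factor, under which $\xi_g\sim N(\rho_gh,1)$. Jensen's inequality gives

$$\mathbb E\kappa_0\le e^{-h^2/2}\Big(\sum_{g\ne0}\tilde{\mathbb E}\min(1,z_g)\Big)^\beta .$$

For $s\in[0,1]$,

$$\tilde{\mathbb E}\min(1,z_g)\le\tilde{\mathbb E}z_g^s=\exp\big(s^2\alpha^2/2-s\alpha h(1-\rho_g)\big).$$

Take $s=1-\beta$ when $\rho_g=0$, and $s=(1-\rho)(1-\beta)$ at the boundedly many other positions. The sum is then at most $pe^{-h^2/2}+Ce^{-(1-\rho)^2h^2/2}$. The first claim follows from (2) and $e^{-h^2/2}\le C\alpha\tau$.

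The events $\{z_g>1,\ Z-z_g<1\}$ are disjoint, so $\mathbb P(Z>1)\ge p(\tau-\mathbb E\kappa_0)$. Conversely, if $Z>1$ and every $z_g\le1-\epsilon$, then $\kappa_g\ge\epsilon z_g$ for all $g$, so $\sum_g\kappa_g\ge\epsilon$. Hence

$$\mathbb P(Z>1)\le p\,\mathbb P(z_0>1-\epsilon)+p\,\mathbb E\kappa_0/\epsilon .$$

Apply Lemma A.1 and let $\epsilon\to0$. $\square$

**Lemma A.3.** *We have $\nabla^2_{\mathbf x}L(\mathbf x,y)=\|\mathbf u\|^2\,\mathbf U\mathbf M_y\mathbf U^\top$, where*

$$\operatorname{diag}(a)\preceq\mathbf M_0\preceq\operatorname{diag}(a+2\kappa),\qquad \mathbf M_0\preceq\operatorname{diag}(z), \tag{5}$$

$$\|\mathbf M_1\|_*\le2/z_0,\qquad \|\mathbf M_1-w_0\delta_0\delta_0^\top\|_*\le7\kappa_0/z_0 . \tag{6}$$

*Also $w_g-2\kappa_g\le a_g\le w_g$ and $\sum_ga_g\le1/4$.*

*Proof.* Put $q=z/(1+Z)$. Differentiating gives $\mathbf M_0=\operatorname{diag}(q)-qq^\top\preceq\operatorname{diag}(z)$. Equivalently,

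$$\mathbf M_0=\operatorname{diag}(a)+\sum_{\{g,g'\}}q_gq_{g'}(\delta_g-\delta_{g'})(\delta_g-\delta_{g'})^\top,$$

with the sum over unordered pairs. This sum is positive semidefinite. It is bounded above by the diagonal matrix with entries $2z_g(Z-z_g)/(1+Z)^2\le2\kappa_g$, which proves (5). Next,

$$0\le w_g-a_g\le2w_g\frac{Z-z_g}{1+Z}\le2\kappa_g,\qquad \sum_ga_g=\frac Z{(1+Z)^2}\le\frac14 .$$

For (6), put $s=z/Z$ and $r=Z/(1+Z)$. Differentiating gives

$$z_0\mathbf M_1=q_0\big[r\,ss^\top-(\operatorname{diag}(s)-ss^\top)\big].$$

Both terms in the bracket have nuclear norm at most one, which gives the first bound. For the second, use

$$\|\operatorname{diag}(s)-ss^\top\|_*=1-\|s\|^2\le2(1-s_0),\qquad \|ss^\top-\delta_0\delta_0^\top\|_*\le4(1-s_0),$$

and $q_0(1-s_0)\le\kappa_0$. Thus $z_0\mathbf M_1$ is within $6\kappa_0$ of $q_0r\,\delta_0\delta_0^\top$. The number $\sigma=z_0/(1+z_0)$ lies between $q_0$ and $r$, so $|q_0r-\sigma^2|\le\sigma(r-q_0)\le\kappa_0$. Finally, $\sigma^2=z_0w_0$. $\square$

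**Lemma A.4.** *Let $R\ge R_0$, and let weights $D_g\ge0$ sum to at most one on every ball of radius $R$. If a unit vector $\phi$ satisfies $\sum_gD_g(\bar{\mathbf u}_g^\top\phi)^2\ge1-\epsilon$, then $\operatorname{vis}_R(\phi)\ge1-C\sqrt\epsilon$.*

*Proof.* Put $\mathbf B=\sum_gD_g\bar{\mathbf u}_g\bar{\mathbf u}_g^\top$, $t_g=\bar{\mathbf u}_g^\top\phi$ and $Q=\phi^\top\mathbf B\phi$. Using $2|t_gt_{g'}|\le t_g^2+t_{g'}^2$,

$$Q^2\le\|\mathbf B\phi\|^2\le\sum_gD_gt_g^2\sum_{g'}D_{g'}|\bar{\mathbf u}_g^\top\bar{\mathbf u}_{g'}|\le Q-(1-\rho)\sum_gD_gt_g^2(1-D_g).$$

This holds for every unit vector, so $\mathbf B\preceq\mathbf I$. For our $\phi$ it gives $\|\phi-\mathbf B\phi\|^2\le1-Q\le\epsilon$.

The set $\Gamma=\{g:D_g>1/2\}$ is $R$-separated. Let $\mathbf B'$ be the part of $\mathbf B$ with $g\notin\Gamma$. Since $0\preceq\mathbf B'\preceq\mathbf I$, the same display gives

$$\|\mathbf B'\phi\|^2\le\sum_{g\notin\Gamma}D_gt_g^2\le\frac{2Q(1-Q)}{1-\rho}\le\frac{2\epsilon}{1-\rho}.$$

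Hence $\phi$ is within $C\sqrt\epsilon$ of $(\mathbf B-\mathbf B')\phi$, which lies in the range of $\Pi_\Gamma$. $\square$

We also use one published result.

**Theorem A.5** (Arratia et al. [1989], Theorem 2). *Let $(I_j)$ be finitely many indicators. Suppose each $I_j$ is independent of the family $(I_l)_{l\notin B_j}$, where $j\in B_j$. The total variation distance between $(I_j)$ and independent Poisson variables with the same means is at most*

$$4\sum_j\sum_{l\in B_j}\mathbb EI_j\,\mathbb EI_l+4\sum_j\sum_{l\in B_j\setminus\{j\}}\mathbb E[I_jI_l].$$

### A.2 Proof of Proposition 3.1

(a) Suppose $|\hat v'|=|\hat v|$. Let $\mathbf O$ be the Fourier multiplier equal to $\hat v'/\hat v$ where $\hat v\ne0$, and to $1$ elsewhere. It is real and orthogonal, commutes with $\Sigma$ and all translations, and maps $\mathbf v$ to $\mathbf v'$. Hence $Z_{\mathbf v'}(\mathbf O\mathbf x)=Z_{\mathbf v}(\mathbf x)$, and $\mathbf O\mathbf x$ has the law of $\mathbf x$. It follows that $\mathbf H_{\mathbf v'}=\mathbf O\mathbf H_{\mathbf v}\mathbf O^\top$. This equals $\mathbf H_{\mathbf v}$ because Fourier multipliers commute.

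(b) By Lemma A.3 and stationarity,

$$(\mathbb Ew_0-2\mathbb E\kappa_0)\mathbf I\preceq\mathbb E\mathbf M_0\preceq(\mathbb Ew_0+2\mathbb E\kappa_0)\mathbf I .$$

The matrix $\|\mathbf u\|^2\mathbf U\mathbf U^\top$ is the Fourier multiplier $|\hat v|^2/S^2$. Lemmas A.1 and A.2 complete the proof. $\square$

### A.3 Proof of Proposition 4.1

**The largest weights.** Choose $b$ with $np\,\mathbb P(\xi_0>b)=1$, so that $b/\alpha\to\zeta$. Put

$$\Delta=1-\beta-\zeta>0,\qquad \eta=e^{\alpha(b-h)}=e^{-(\Delta+o(1))\alpha^2},\qquad Y_{ig}=z_g(\mathbf x^{(i)})/\eta .$$

The density of $Y_{ig}$, multiplied by $np$, is

$$(\zeta+o(1))\,y^{-1-b/\alpha}e^{-(\log y)^2/(2\alpha^2)},$$

where the $o(1)$ does not depend on $y$. For fixed $t>0$ this gives

$$np\,\mathbb P(Y_{ig}>t)\to t^{-\zeta},\qquad \limsup\,\mathbb E\sum_{i,g}Y_{ig}\mathbf 1_{\{Y_{ig}\le t\}}\le\frac{\zeta\,t^{1-\zeta}}{1-\zeta}. \tag{7}$$

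For $g\ne g'$, the variable $\xi_g+\xi_{g'}$ has variance at most $2(1+\rho)$. Therefore

$$\mathbb P(Y_{ig}>t,\ Y_{ig'}>t)\le(np)^{-2/(1+\rho)+o(1)}=o\big((np)^{-1}\big). \tag{8}$$

Apply Theorem A.5 to the indicators that $Y_{ig}$ lies in each of finitely many disjoint intervals in $(t,\infty)$. The dependency neighbourhoods have bounded size, so the error tends to zero by (7) and (8). Thus the points $Y_{ig}$ converge to the Poisson process of intensity $\zeta y^{-1-\zeta}dy$, whose ordered points are $G_j^{-1/\zeta}$. By the second part of (7), their total converges jointly to $\sum_jG_j^{-1/\zeta}$.

Fix $R$. Consider pairs of points exceeding $t$ whose positions are within distance $R$. Their expected number is $o(1)$ within images, by (8), and $O(1/p)$ across images, by independence. With probability tending to one, the points exceeding $t$ therefore have distinct, $R$-separated positions. The position $g_j$ of the $j$th largest point is uniform by stationarity.

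**The clean Hessian.** Since $z_g-a_g\le2Zz_g$, (5) gives

$$\Big\|\mathbf K/\eta-\sum_{i,g}Y_{ig}\bar{\mathbf u}_g\bar{\mathbf u}_g^\top\Big\|_*\le2\eta\Big(\sum_{i,g}Y_{ig}\Big)^2\to0$$

in probability. The terms with $Y_{ig}>t$ have orthonormal vectors $\bar{\mathbf u}_g$, so they form a spectral decomposition. By (7), the remaining terms have nuclear norm tending to zero in probability as $p\to\infty$ and then $t\to0$. Weyl's inequality gives the eigenvalue limit. The limiting points are almost surely distinct, so the Davis–Kahan theorem gives the eigenvector limit.

**The poisoned images.** By (6), it suffices to show that $\sum_{\rm poisoned}(\eta z_0)^{-1}\to0$ in probability.

If $\Delta\ge\beta$, then $\zeta\le1-2\beta$, so $\zeta^2<1-2\beta$. In this case $n\theta/(1-\theta)=np\,e^{-(1/2-\beta)\alpha^2}\to0$, and there are eventually no poisoned images.

Otherwise put $s=\beta-\Delta\in(0,1)$. By subadditivity of $y^s$ and (3),

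$$\mathbb E\Big(\sum_{\rm poisoned}(\eta z_0)^{-1}\Big)^s\le\eta^{-s}\,np\,\mathbb Ez_0^{1-s}.$$

The logarithm of the right side, divided by $\alpha^2$, tends to

$$s\Delta+\frac{\zeta^2}2+\frac{(1-s)^2}2-(1-s)(1-\beta)=-\Delta(1-2\beta)<0.\qquad\square$$

### A.4 Proof of Proposition 4.3(a)

Fix $R\ge R_0$, which suffices because $\operatorname{vis}_R$ decreases with $R$. In each of cases (i) and (ii) we find a deterministic $k$ such that, in probability,

$$\max_g\kappa_g^*=o(k),\qquad \max_gw_g^*\ge(1-o(1))\frac k4,\qquad \max_B\sum_{g\in B}a_g^*\le(1+o(1))\frac k4, \tag{9}$$

where $B$ ranges over balls of radius $R$.

These estimates imply the visibility claim. By Lemma A.3, $\lambda_1(\mathbf K)\ge\max_ga_g^*\ge(1-o(1))k/4$, and $\mathbf K$ differs from $\mathbf U\operatorname{diag}(a^*)\mathbf U^\top$ by $o(k)$ in operator norm. Lemma A.4 therefore applies to $\phi_1$ with $\epsilon=o(1)$, taking $D$ to be $a^*$ divided by its largest ball sum.

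Two facts serve in both cases. First, for a given ball, the variables $Y_i=4\sum_{g\in B}a_g(\mathbf x^{(i)})$ are independent, lie in $[0,1]$, and have total mean at most $C\nu$.

Second, fix $\epsilon\in(0,1)$ and let $N_g$ count the images with $w_g>(1-\epsilon)/4$. This is binomial with success probability $\tau'\asymp\tau$, by Lemma A.1. For $1\le j\le n$,

$$\mathbb P(N_g\ge j)\ge\binom nj\tau'^j(1-\tau')^n\ge(c\nu/j)^je^{-C\nu}.$$

The $N_g$ are independent over an $R_0$-separated set of at least $cp$ positions. Also $n\ge m$ by (2), so $j\le n$ in both applications below.

**Case (i).** Here $p^{-o(1)}\le\nu\ll\log p$. Put $\ell=\log((\log p)/\nu)$ and $k=(\log p)/\ell$. Then $\ell\to\infty$, $k\to\infty$ and $\log(k/\nu)=\ell-\log\ell\sim\ell$. Hence $(A\nu/k)^{tk}=p^{-t+o(1)}$ for all fixed $A,t>0$.

By (2), (4) and Lemma A.2, $\mathbb P(\kappa_g^*\ge\epsilon k)\le p^{-2c_0\epsilon k}=o(1/p)$. A union bound gives the first estimate in (9).

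For $j=\lceil(1-\epsilon)k\rceil$ we have $\mathbb P(N_g\ge j)\ge p^{-1+\epsilon+o(1)}$. By independence, some position has $w_g^*\ge(1-\epsilon)^2k/4$ with probability tending to one. This gives the second estimate.

By (4), $\mathbb P(\sum_iY_i\ge(1+\epsilon)k)\le p^{-1-\epsilon+o(1)}$. A union bound over the $p$ balls gives the third.

**Case (ii).** Take $k$ from the statement, so that $p\nu^k\to\infty$ and $p\nu^{k+1}\to0$. Set $C_0=1/(2c_0)$. By (2) and Lemma A.2,

$$\mathbb E\sum_g\kappa_g^*\le me^{-c_0\alpha^2}\le m/p\to0,$$

which gives the first estimate. The second follows from independence and $\mathbb P(N_g\ge k)\ge c\nu^k\gg1/p$.

For the third, put $t=\epsilon/(k+1)$. By (4),

$$\mathbb P\Big(\sum_i\min(1,Y_i/t)\ge k+1\Big)\le C\nu^{k+1}=o(1/p).$$

Outside this event, at most $k$ of the $Y_i$ reach $t$, and the others sum to at most $(k+1)t=\epsilon$. Thus $\sum_iY_i\le k+\epsilon$ for all balls, with probability tending to one.

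**The leading eigenvalue.** Proposition 3.1 gives $\lambda_1(\mathbb E\mathbf K)\asymp\nu$. Passing to subsequences, we may assume that $\nu$ is bounded below or tends to zero. If it is bounded below, case (i) applies and $\lambda_1(\mathbf K)\ge(1-o(1))k/4\gg\nu$.

Suppose instead that $\nu\to0$. By Lemmas A.1–A.3,

$$\mathbb P(a_g>1/7)\ge\mathbb P(w_g>1/5)-\mathbb P(\kappa_g>1/35)\ge c\tau .$$

These events are disjoint within an image, since $\sum_ga_g\le1/4$. One of them therefore occurs in the sample with probability at least $1-e^{-cm}\to1$, and then $\lambda_1(\mathbf K)\ge1/7\gg\nu$. $\square$

### A.5 Proof of Proposition 4.3(b)

Now $\nu\gg\log p$. The multiplicative Chernoff bound gives

$$\mathbb P\big(|w_g^*/\mathbb Ew_g^*-1|>\epsilon\big)\le2e^{-c\epsilon^2\nu}=o(1/p).$$

Lemma A.2 and (4) give $\mathbb P(\kappa_g^*\ge\epsilon\nu)\le e^{-\epsilon\nu}=o(1/p)$. By a union bound and Lemma A.3, $\mathbf K$ lies between $(1\pm o(1))\,n\mathbb Ew_0\,\mathbf U\mathbf U^\top$ in the semidefinite order. So does $\mathbb E\mathbf K$, which proves the first claim.

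Let $\mathbf T$ be the Fourier multiplier $t(\omega)=|\hat u(\omega)|^2/\sup|\hat u|^2$, with the supremum over $[-\pi,\pi]^d$. It is a finite-range convolution proportional to $\mathbf U\mathbf U^\top$, with $0\preceq\mathbf T\preceq\mathbf I$ and $\|\mathbf T\|\to1$. The first claim gives $\phi_1^\top\mathbf T\phi_1\to1$. Hence $\|\mathbf T^j\phi_1-\phi_1\|\to0$ for each fixed $j$.

Given $j$, choose $R$ so large that $R$-separated translates of $\bar{\mathbf u}$ have disjoint supports, and likewise for $\mathbf T^j\bar{\mathbf u}$. If $\Gamma$ is $R$-separated and $\psi$ is a unit vector in the range of $\Pi_\Gamma$, then for large $p$,

$$\|\mathbf T^j\psi\|^2=\|\mathbf T^j\bar{\mathbf u}\|^2=\frac{\int t^{2j+1}\,d\omega}{\int t\,d\omega}=:\epsilon_j^2 .$$

Thus $|\phi_1^\top\psi|\le\epsilon_j+\|\mathbf T^j\phi_1-\phi_1\|$, uniformly in $\Gamma$ and $\psi$.

If $\mathbf u$ has two or more nonzero pixels, its autocorrelation is nonzero at the difference of the lexicographically first and last ones. The trigonometric polynomial $t$ is then nonconstant, so $t<1$ almost everywhere and $\epsilon_j\to0$. $\square$

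### A.6 Proof of Proposition 4.4

Let $\mathbf K'=\sum_{\rm poisoned}\mathbf U\mathbf M_1\mathbf U^\top$, so that $\mathbf H_n^+$ is proportional to $\mathbf K+\mathbf K'$. By (2), $n\theta/(1-\theta)\ge m\to\infty$, so rounding the number of poisoned images has no asymptotic effect.

By (3), (6) and Lemma A.2,

$$\mathbb E\Big\|\mathbf K'-\Big(\sum_{\rm poisoned}w_0\Big)\bar{\mathbf u}\bar{\mathbf u}^\top\Big\|_*\le Cnp\,\mathbb E\kappa_0=o(m).$$

By (3) and Lemma A.1, the scalar sum has mean asymptotic to $\beta c_\beta m$. Its terms are independent and lie in $[0,1/4]$, so its variance is $O(m)$. Hence $\mathbf K'/m-\beta c_\beta\bar{\mathbf u}\bar{\mathbf u}^\top\to0$ in nuclear norm, in probability.

By (5), $\mathbf K$ differs from $\mathbf U\operatorname{diag}(a^*)\mathbf U^\top$ by a matrix of expected nuclear norm $o(m)$. The trace of $\mathbf U\operatorname{diag}(a^*)\mathbf U^\top$ is a sum of $n$ independent variables in $[0,1/4]$, with total mean asymptotic to $(1-\beta)c_\beta m$. Therefore $\operatorname{tr}\mathbf K/m\to(1-\beta)c_\beta$. Its operator norm is at most $C\max_gw_g^*$, and

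$$\mathbb E\sum_g(w_g^*)^2\le Cp(\nu+\nu^2)=C(m+m^2/p)=o(m^2).$$

Thus $\|\mathbf K\|/m\to0$, while $\operatorname{tr}(\mathbf K+\mathbf K')/m\to c_\beta$. $\square$

### A.7 Proof of Proposition 5.1

(a) The matrix $\sum_g\mathbf v_g\mathbf u_g^\top$ is the symmetric Fourier multiplier $\gamma\ge0$. Its trace against a projection of rank at most $k$ is at most the sum of its $k$ largest eigenvalues. Therefore

$$\frac1p\sum_g\mathbf u_g^\top\mathbf P\mathbf v_g\le\alpha^2F(k). \tag{10}$$

Choose $g$ whose term is at most this average. On the input $(\mathbf I-\mathbf P)(\mathbf x+\mathbf v_g)$, the Gaussian variable $\log z_g$ has mean

$$\beta\alpha^2-\mathbf u_g^\top\mathbf P\mathbf v_g\ge\epsilon\alpha^2$$

and variance at most $\|\Sigma\|\|\mathbf u\|^2\le C\alpha^2$. Hence $Z\ge z_g>1$ with probability tending to one.

(b) Since $\mathbf P$ commutes with translations, we may place the trigger at $0$. Let $f\ge\beta+\epsilon$ be the share removed, and put

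$$\mu_g=\mathbf u_g^\top(\mathbf I-\mathbf P)\mathbf v=\frac1p\sum_{\omega\notin\Omega}\gamma(\omega)e^{i\omega\cdot g}.$$

Then $|\mu_g|\le(1-f)\alpha^2$. Since $\gamma\le C\alpha^2$, Parseval's identity gives $\sum_g\mu_g^2\le C\alpha^4$. On the defended input,

$$\log z_g\sim N\big(\mu_g-(1-\beta)\alpha^2,\ (1-f)\alpha^2\big).$$

Only boundedly many positions have $\mu_g>\beta\alpha^2/4$. At each of these the mean is at most $-\epsilon\alpha^2$, so $z_g\to0$ in probability. The remaining positions have total expectation at most

$$p\exp\Big[\Big(\frac\beta4-(1-\beta)+\frac{1-f}2\Big)\alpha^2\Big]\le e^{-\beta\alpha^2/4},$$

because $p\le e^{(1/2-\beta)\alpha^2}$ and $f\ge\beta$. Hence $Z\to0$ in probability. $\square$
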